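\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Number of Atoms in Representer Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a norm is minimized under $m$ linear constraints, every extreme solution is a convex combination of $m$ extreme points of the optimal level set. Some regularizers need fewer. We determine, up to an additive constant, all the ways in which the worst-case number $a(m)$ of such atoms can depend on $m$. For every norm whose unit ball has an extreme point, $a$ is nondecreasing and subadditive, and $a(1)=1$. Our main result is a converse: for every integer function $\varphi$ with these three properties, some equivalent norm on $\ell^2$ satisfies $\varphi(m)\le a(m)\le\varphi(m)+3$ for all $m$. The lower bound is reached by unique solutions, on open sets of data. If the atoms form a prescribed compact subset of $\R^N$ and need not be extreme, every such $\varphi$ is realized exactly for $m\le N$.
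\end{abstract}

\section{Introduction}

Consider a norm $R$ on a real vector space $E$, a linear map $\Phi:E\to\R^m$, a nonzero vector $y\in\R^m$, and the problem
\begin{equation}\label{eq:P}
 \min_{u\in E} R(u)\quad\text{s.t.}\quad \Phi u=y. \tag{$\mathcal P$}
\end{equation}
By the representer theorem of Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss \cite{BCDDGW}, every extreme point $u$ of its solution set has the form
\begin{equation}\label{eq:rep}
 u=\sum_{i=1}^{k}\alpha_i\psi_i,\qquad \alpha_i\ge0,\qquad \sum_{i=1}^k\alpha_i=R(u),
\end{equation}
where the \emph{atoms} $\psi_i$ are extreme points of the unit ball and $k\le m$. Let $a_R(m)$ be the least $k$ which works for all $\Phi$, $y$ and $u$. We call $a_R$ the \emph{atom count} of $R$. To ask how far the bound $k\le m$ can be improved is to ask which functions are atom counts. This paper answers that question up to three atoms.

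\paragraph{Representer theorems with $m$ atoms}
A result close to that of \cite{BCDDGW} was obtained by Bredies and Carioni \cite{BC}, and other formulations were given by Duval \cite{Duval} and Unser \cite{Unser}. These general theorems spend one atom per measurement. Nothing better holds for all regularizers, since $a_R(m)=m$ for the norm of $\ell^1$.

\paragraph{Representer theorems with fewer atoms}
The proof of \eqref{eq:rep} has two steps. The solution is first placed in a face of dimension at most $m-1$, and Carath\'eodory's theorem is then applied in that face. It is observed in \cite[Sec.~4.1.4]{BCDDGW} that the second step is wasteful for positive semi-definite matrices: by the bound of Barvinok and Pataki \cite{Barvinok,Pataki}, about $\sqrt{2m}$ atoms are enough. The gain is attributed there to the special structure of that cone.

This leaves several possibilities. The square root could be the slowest unbounded growth. There could be a short list of rates. Atom counts could also have to be essentially concave, as they are in these examples. We show that none of these is the case.

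\paragraph{Faces and Carath\'eodory numbers}
The closest earlier results that we know of belong to convex geometry. Roshchina, Sang and Yost \cite{RSY} constructed compact convex sets whose faces have prescribed \emph{dimensions}, and Roshchina and Tun\c{c}el \cite{RT} did so with convex quadratic inequalities. These theorems do not prescribe how many extreme points are needed inside a face. Ito and Louren\c{c}o \cite{IL} bounded that number through the longest chain of faces, showed that their bound can be strict, and proved that Carath\'eodory's bound is attained by cones with countably many extreme rays. Decompositions of a point along several faces of small dimension were studied by Lawrence and Soltan \cite{LS} and, for polytopes and equal weights, by Dobbins \cite{Dobbins}.

\paragraph{Contributions}
A decomposition of the latter kind gives a constraint on all atom counts (Theorem~\ref{thm:sub}):
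\begin{equation}\label{eq:sub}
 a_R(m+m')\le a_R(m)+a_R(m').
\end{equation}
This is the easy direction. Our main result (Theorem~\ref{thm:main}) says that there is essentially no other constraint. For every nondecreasing subadditive integer function $\varphi$ with $\varphi(1)=1$, we construct one equivalent norm on $\ell^2$ such that
\[
 \varphi(m)\le a_R(m)\le\varphi(m)+3\qquad\text{for all } m\ge1 .
\]
Up to a bounded error, this produces $cm$ and $m^c$ for every $0<c\le 1$, the logarithm, and unbounded counts that grow arbitrarily slowly. It also produces counts which stay near $k$ for as long as one likes, and then double within $k$ further measurements. When the atoms are prescribed and need not be extreme, the classification is exact in each finite dimension (Theorem~\ref{thm:dict}).

\section{Notation and Preliminaries}\label{sec:not}

\paragraph{Faces}
For a convex set $C$ and $p\in C$, we write $F_C(p)$ for the smallest face of $C$ containing $p$. Its affine hull consists of the points $p+v$ such that $p\pm sv\in C$ for some $s>0$. Faces of a face of $C$ are faces of $C$. A finite dimensional face of the closed unit ball of a norm is compact. We write $\conv_kX$ for the set of convex combinations of at most $k$ points of $X$.

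\paragraph{Atom counts}
Let $B=\{R\le1\}$. A \emph{set of atoms} is a set $\A$ with $\ext B\subseteq\A\subseteq B$. We let $a_\A(m)$ be the least $k$ such that $u/R(u)\in\conv_k\A$ for every linear $\Phi:E\to\R^m$, every $y\neq0$ and every extreme point $u$ of the solution set of \eqref{eq:P}. Thus $a_R=a_{\ext B}$.

The part of \cite[Th.~1]{BCDDGW} that we use is the following: for such a $u$, the point $u/R(u)$ lies in a face of $B$ of dimension at most $m-1$. It gives one half of the next lemma.

\begin{lemma}\label{lem:faces}
The number $a_\A(m)$ is the least $k$ such that $\conv_k\A$ contains every $u$ with $R(u)=1$ and $\dim F_B(u)\le m-1$.
\end{lemma}
\begin{proof}
We must show that each such $u$ is an extreme solution of a problem with $m$ measurements. As first measurement, take a linear form $\ell$ with $|\ell|\le R$ and $\ell(u)=1$. Choose the other $m-1$ so that they separate the points of $F_B(u)$. For $y=\Phi u$, the solution set is $B\cap\Phi^{-1}(y)$. An open segment of this set through $u$ would lie in $F_B(u)$, where $\Phi$ is injective. Hence $u$ is extreme.
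\end{proof}

\paragraph{Admissible functions}
Let $\N=\{0,1,2,\dots\}$. We call $\varphi:\N\to\N$ \emph{admissible} if it is nondecreasing, $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi(m+m')\le\varphi(m)+\varphi(m')$ for all $m,m'$. In particular $\varphi(m)\le\varphi(m-1)+1\le m$ for $m\ge1$. Atom counts are given the value $0$ at $m=0$.

\section{The possible atom counts}\label{sec:results}

\subsection{Main result}

\begin{theorem}\label{thm:sub}
Let $R$ be a norm whose unit ball has an extreme point, and let $\A$ be a set of atoms. Then $a_\A$ is admissible. In particular, so is $a_R$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $\varphi$ be admissible. There is a norm $R$ on $\ell^2$, equivalent to the Hilbert norm, such that for every $m\ge1$
\begin{equation}\label{eq:main}
 \varphi(m-1)+1\;\le\; a_R(m)\;\le\;\varphi(m-1)+3 .
\end{equation}
In particular $\varphi\le a_R\le\varphi+3$.

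Moreover, for each $m\ge2$ there are a continuous linear map $\Phi:\ell^2\to\R^m$ and a nonempty open set of data $y$ for which \eqref{eq:P} has a unique solution, and this solution needs at least $\varphi(m-1)+1$ atoms in \eqref{eq:rep}.
\end{theorem}

Hence a function is within a bounded distance of the atom count of a norm with extreme points if and only if it is within a bounded distance of an admissible function. The core of Theorem~\ref{thm:main} is a finite dimensional statement.

\begin{proposition}\label{prop:body}
Let $\varphi$ be admissible and $n\ge1$. There is a compact convex set $K\subset\R^n$ such that:
\begin{itemize}
\item[$\circ$] every $p\in K$ is a convex combination of at most $\varphi(\dim F_K(p))+3$ extreme points of $K$;
\item[$\circ$] some nonempty open subset of $\R^n$ lies in $K\setminus\conv_{\varphi(n)}(\ext K)$.
\end{itemize}
\end{proposition}

All the statements of this section are proved in Section~\ref{sec:proofs}.

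\begin{remark}[Outline of the construction]
Two requirements compete. The extreme points must be numerous enough for a few of them to fill every face, and scarce enough for a larger number to miss an open set. We use \emph{teams} of $t$ thin subsets of $[0,1]$. Suitable averages of all $t$ members fill the interval, but any $t-1$ members are jointly of dimension zero. An incomplete team is therefore of no help.

The resulting points must then be put in convex position. This creates new faces, which must also obey the upper bound. We convexify one coordinate at a time, so that new faces branch off along a tree, and we start fresh teams at each node. A combinatorial argument shows that $k$ atoms can only make use of teams whose sizes satisfy $\sum(t-1)\le k-1$. Subadditivity turns this into the lower bound.
\end{remark}

\begin{remark}[Regularity]
The thin sets only serve to select finitely many intervals. The body $K$ itself is built from finitely many polygons and parabolic arcs. It is semialgebraic, and it is a projection of a set defined by finitely many second order cone constraints.
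\end{remark}

\begin{remark}[Other solutions]
By \cite[Th.~1]{BCDDGW}, a solution in a $j$-dimensional face of the solution set lies in a face of dimension at most $m+j-1$ of the level set. By Lemma~\ref{lem:faces}, it needs at most $a_R(m+j)$ atoms.
\end{remark}

\subsection{The case of prescribed atoms}

Regularizers are often designed by choosing the atoms first and taking the gauge of their convex hull \cite{CRPW}, \cite[Sec.~5]{BCDDGW}. The atoms then need not be extreme. In this setting Theorem~\ref{thm:sub} has an exact converse.

\begin{theorem}\label{thm:dict}
Let $\varphi$ be admissible and $N\ge1$. There is a compact set $\A=-\A\subset\R^N$ with convex hull $[-1,1]^N$ such that, for $R=\|\cdot\|_\infty$, one has $a_\A(m)=\varphi(m)$ for all $m\le N$.
\end{theorem}

\section{Consequences and examples}

\subsection{A saving at one value of $m$ persists}

\begin{corollary}\label{cor:self}
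Under the assumptions of Theorem~\ref{thm:sub}, $a_\A(m)\le a_\A(m_0)\lceil m/m_0\rceil$ for all $m,m_0\ge1$. Hence either $a_\A(m)=m$ for all $m$, or $a_\A(m)\le cm+O(1)$ for some $c<1$.
\end{corollary}

\paragraph{An example}
Fix an integer $D\ge1$ and let $R=\max(\|\cdot\|_1,\sqrt D\,\|\cdot\|_2)$ on $\ell^1$. We claim that $a_R(m)=\lceil m/D\rceil$, so that the inequality of Corollary~\ref{cor:self} is attained.

A unit vector with $\|u\|_2^2=1/D$ is extreme. Any other unit vector has $\|u\|_1=1$ and $\|u\|_2^2<1/D$. It thus has more than $D$ nonzero entries, and its face has dimension at least $D$. Therefore $a_R(D)=1$, which gives the upper bound. For $m>D$, let $u$ have $m$ entries equal to $1/m$ and no others. Its face lies in the standard simplex on these $m$ coordinates. So do the atoms with positive weight in \eqref{eq:rep}, whence $1/m=\|u\|_2^2\ge\sum_i\alpha_i^2/D\ge1/(kD)$.

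\subsection{Every concave rate occurs}

\begin{corollary}
Let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\psi(0)=0$ and $0<\psi(1)\le1$. Some equivalent norm on $\ell^2$ satisfies $\psi(m)\le a_R(m)<\psi(m)+4$ for all $m$.
\end{corollary}

Indeed $\lceil\psi\rceil$ is admissible. In particular, the growth $\sqrt m$ of the semi-definite case is not a barrier.

\subsection{Concavity is not necessary}

\begin{corollary}
For all integers $1\le k\le N$, some equivalent norm on $\ell^2$ satisfies
\[
 k+1\le a_R(m)\le k+3\quad\text{for } k+1\le m\le N+1,\qquad a_R(N+k+1)\ge2k+1 .
\]
\end{corollary}

To see this, apply \eqref{eq:main} to $\varphi(m)=\min\{kq+r:\ q,r\in\N,\ Nq+r\ge m\}$. This function is admissible, it equals $k$ on $[k,N]$, and $\varphi(N+k)=2k$. When $1\ll k\ll N$, a negligible relative increase in the number of measurements nearly doubles the number of atoms. By \eqref{eq:sub}, it cannot do more than double it.

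\section{Conclusion}

For norms, the bound of one atom per measurement can be replaced by any admissible function, within three atoms, and by nothing else. Any further general law on worst-case atom counts must therefore either use more than convexity or concern bounded terms only. The norms that show this are built for the purpose, and we do not propose them for computations. We do not know whether the constant $3$ can be removed when the atoms are extreme points.

\section{Proofs of Section~\ref{sec:results}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sub}}

We claim no novelty for the next lemma, which is of the type studied in \cite{LS,Dobbins}. We prove it in the form that we need. The last step is the edge argument of reverse convex programming \cite{HJ}.

\begin{lemma}\label{lem:split}
Let $m,m'\ge1$, and let $C$ be a closed pointed convex cone of dimension at most $m+m'$. Every $p\in C$ is a sum $x+y$ with $x,y\in C$, $\dim F_C(x)\le m$ and $\dim F_C(y)\le m'$.
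\end{lemma}
\begin{proof}
Among the decompositions with $\dim F_C(x)\le m$, such as $0+p$, choose one for which $G=F_C(y)$ has least dimension. Suppose that $\dim G>m'$. Let $L=\spn G$ and $U=p-\ri G$. This is an open convex subset of $p+L$ which contains $x$ and not $p$. If $z$ lies on its relative boundary $\partial U$, then $p-z$ lies in a proper face of $G$. By minimality,
\begin{equation}\label{eq:bdry}
 \dim F_C(z)>m\qquad\text{for all }z\in C\cap\partial U .
\end{equation}
Take a linear form $\ell$ which is positive on $C\setminus\{0\}$, and consider the compact convex set $S=\{z\in C\cap(p+L):\ell(z)\le2\ell(p)\}$. Its face $S\cap F_C(x)$ contains $x$ and misses $\partial U$, so it lies in $U$. Hence $U$ contains an extreme point $x_0$ of $S$.

The set $S\setminus U$ is compact and contains $p$. Its convex hull is compact and omits $x_0$. So some linear form $\theta$ satisfies $\theta(x_0)<\min_{S\setminus U}\theta$. Every minimizer of $\theta$ on $S\setminus U$ lies on $\partial U$, because the rest of the segment joining it to $x_0$ lies in $U$.

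Let $H$ be a closed half-space of $p+L$ which contains a minimizer and misses $U$. Let $z$ be an extreme point of $S\cap H$ at which $\theta$ is least. It is again a minimizer on $S\setminus U$. Thus $z\in\partial U\subset p-G$, and $\ell(z)\le\ell(p)<2\ell(p)$. By \eqref{eq:bdry}, $\spn F_C(z)$ has dimension at least $m+1$. The direction space of the boundary of $H$ has dimension $\dim G-1\ge m'$. Both lie in $\spn C$, so they share a vector $v\ne0$. Then $z\pm sv\in S\cap H$ for small $s>0$, a contradiction.
\end{proof}

By Lemma~\ref{lem:faces}, $a_\A$ is nondecreasing and $a_\A(1)=1$. Let $R(u)=1$ and $\dim F_B(u)\le m+m'-1$. Apply Lemma~\ref{lem:split} to the cone generated by $\{1\}\times F_B(u)$. It shows that $u$ is a convex combination of at most two unit vectors, whose faces have dimensions at most $m-1$ and $m'-1$ respectively. These need at most $a_\A(m)$ and $a_\A(m')$ atoms. \qed

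\subsection{Complementary subsets of the interval}

Put $\rho(z)=\min(z,1-z)$. It is classical that two sets of Hausdorff dimension zero can have an interval as their sum, if they are thin at alternating scales \cite[Ch.~7]{Falconer}. We need a version with many sets and variable weights, valid up to the ends of $[0,1]$.

\begin{lemma}\label{lem:sets}
Let $\tau\ge2$ be an integer, $\Gamma$ a finite set, and $t_\gamma\in\{2,\dots,\tau\}$ for $\gamma\in\Gamma$. There are compact subsets $T$ and $C_{\gamma,l}$ $(\gamma\in\Gamma$, $1\le l\le t_\gamma)$ of $[0,1]$, all containing $0$ and $1$, with the following properties.
\begin{enumerate}
\item[(i)] The set $T$ and the sets $C_\gamma=\bigcup_lC_{\gamma,l}$ are nowhere dense, and pairwise disjoint outside $\{0,1\}$.
\item[(ii)] Let $2\le t\le\tau$, and let $J=J_0\sqcup J_1$ be a finite set with $|J_0|\le t-1$. For $i\in J_1$, let $\gamma_i\in\Gamma$ satisfy $t_{\gamma_i}=t$. Then every $z\in[0,1]^J$ is a convex combination of points $x^1,\dots,x^t$ such that
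\[
 x^l_i\in T\ \ (i\in J_0),\qquad x^l_i\in C_{\gamma_i,l}\ \ (i\in J_1),\qquad \rho(x^l_i)\ge\rho(z_i)/2\ \ (i\in J).
\]
\item[(iii)] For $\omega\in\prod_\gamma\{1,\dots,t_\gamma\}$, put $Z_\omega=T\cup\bigcup_\gamma\bigcup_{l\ne\omega(\gamma)}C_{\gamma,l}$. Every finite Cartesian power of $Z_\omega$ has Hausdorff dimension zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ consist of the points of $[0,1]$ of the form $i2^{-e}$ or $1-i2^{-e}$, with $i,e\in\N$ and $i\le24\tau$. It is countable and compact.

Put $r_q=2^{-q!}$ for $q\ge1$, so that $r_{q+1}=r_q^{q+1}\le r_q/2$. Choose a sequence $(\omega_q)$ in which every $\omega$ occurs infinitely often. Choose distinct numbers $c_\gamma\in(0,1)$, and let $\Lambda_{\gamma,q}=r_q(\Z+c_\gamma)$. Define $C_{\gamma,l}$ as the set of $x\in[0,1]$ such that, for every $q$ with $\omega_q(\gamma)\neq l$,
\begin{equation}\label{eq:cantor}
 \rho(x)\le8\tau r_q\qquad\text{or}\qquad\operatorname{dist}(x,\Lambda_{\gamma,q})\le2\tau r_{q+1}.
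\end{equation}
This set is closed and contains $0$ and $1$.

\emph{Proof of (iii).} The set $Z_\omega$ is a countable union of singletons and of sets $C_{\gamma,l}\cap\{\rho\ge1/e\}$ with $l\ne\omega(\gamma)$ and $e\ge1$. For all large $q$ with $\omega_q=\omega$, a given product of $\nu$ such sets is covered by $O(r_q^{-\nu})$ cubes of side $4\tau r_q^{q+1}$. It therefore has dimension zero.

\emph{Proof of (i).} Each $C_{\gamma,l}$ lies in some $Z_\omega$, so all the sets are nowhere dense. Let $x\in C_{\gamma,l}\cap C_{\gamma',l'}$ with $0<x<1$ and $\gamma\ne\gamma'$. For infinitely many $q$, the point $x$ is within $2\tau r_{q+1}$ of both $\Lambda_{\gamma,q}$ and $\Lambda_{\gamma',q}$. This is impossible, as the distance between these sets is a fixed positive multiple of $r_q$. A point of $T$ lies in $r_q\Z$ for all large $q$, and the same argument applies to it.

\emph{Proof of (ii).} We first show that each $z\in[0,1]$ can be written as
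\begin{equation}\label{eq:two}
 z=\mu x+(1-\mu)x',\qquad x,x'\in T,\quad \tfrac1{2t}\le\mu\le\tfrac1t,\quad \rho(x),\rho(x')\ge\rho(z)/2 .
\end{equation}
We may assume $\rho:=\rho(z)>0$. Choose $e$ with $2^{-e}\le\rho/(8\tau)<2^{1-e}$. A closed subinterval of $[z-\rho/2,z+\rho/2]$ of length at least $\rho/(8\tau)$ contains a multiple of $2^{-e}$. That multiple is in $T$, since $3\rho/2<24\tau2^{-e}$. We can thus pick successively
\[
 x\in T\cap\Big[z+\frac\rho4,\ z+\frac\rho2\Big],\qquad x'\in T\cap\Big[z-\frac{x-z}{t-1},\ z-\frac{x-z}{2t-1}\Big],
\]
the second interval having length at least $\rho/(8t)$. This gives \eqref{eq:two}.

If $i$ is the $l$-th element of $J_0$, apply \eqref{eq:two} to $z_i$, and set $\lambda_l=\mu$, $x_i^l=x$ and $x_i^{l'}=x'$ for $l'\ne l$. Set $\lambda_l=1/t$ for $|J_0|<l<t$, and $\lambda_t=1-\sum_{l<t}\lambda_l$. All weights are at least $1/(2t)$, and the coordinates in $J_0$ are matched.

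Now let $i\in J_1$ and $\gamma=\gamma_i$. Start from $x_i^1=\dots=x_i^t=z_i$. If $\rho(z_i)=0$, we are done. Otherwise let $q_0$ be the first $q$ with $8\tau r_q<2\rho(z_i)$. At step $q=q_0,q_0+1,\dots$, move each $x_i^l$ with $l\ne\omega_q(\gamma)$ to a nearest point of $\Lambda_{\gamma,q}$. Then move the remaining one so as to restore $\sum_l\lambda_lx_i^l=z_i$. No point moves by more than $\tau r_q$ at step $q$, hence by more than $2\tau r_q$ from step $q$ on. The limits exist, have the right average, and lie within $\rho(z_i)/2$ of $z_i$. They satisfy the first alternative of \eqref{eq:cantor} for $q<q_0$, and the second for $q\ge q_0$ with $\omega_q(\gamma)\ne l$.
\end{proof}

We shall use (iii) together with two standard facts \cite{Falconer}. Lipschitz maps do not increase Hausdorff dimension, and taking the product with a bounded subset of $\R^e$ increases it by at most $e$.

\subsection{Proof of Theorem~\ref{thm:dict}}

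We work in $[0,1]^N$, where the symmetry is $x\mapsto\mathbf 1-x$. For a proper face $F$ of the cube, put $t_F=\varphi(\dim F+1)$. Split the free coordinates of $F$ as $J_0(F)\sqcup J_1(F)$ with $|J_0(F)|=t_F-1$. Then
\begin{equation}\label{eq:tF}
 \varphi(|J_1(F)|+t_F)=t_F .
\end{equation}
Apply Lemma~\ref{lem:sets} with $\tau=N+1$ and $\Gamma=\{F:t_F\ge2\}$. Put $C_{F,1}=[0,1]$ if $t_F=1$. Let $\A_{F,l}$ be the union of
\[
 \{x\in F:\ x_i\in T\text{ for }i\in J_0(F),\ x_i\in C_{F,l}\text{ for }i\in J_1(F)\}
\]
and of its reflection, and let $\A=\bigcup_{F,l}\A_{F,l}$. This set is compact and symmetric, and it contains the vertices. By Lemma~\ref{lem:sets}(ii), or trivially if $t_F=1$, we have $F\subseteq\conv_{t_F}\A$. Hence $a_\A\le\varphi$.

Let $m\le N$ and $1\le k<\varphi(m)$. Fix a list of $k$ labels $(F,l)$, and consider the convex combinations of $k$ points taken from the corresponding sets $\A_{F,l}$. Call $F$ \emph{complete} if all its $t_F$ labels are in the list. Let $J$ be the union of the sets $J_1(F)$ over the complete faces. For each incomplete $F\in\Gamma$, let $\omega(F)$ be a missing index, and define $\omega$ arbitrarily elsewhere. Outside $J$, all coordinates of the $k$ points lie in $Z_\omega\cup(1-Z_\omega)$. The combinations thus form a set of Hausdorff dimension at most $k-1+|J|$.

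With sums over the complete faces, we have $\sum t_F\le k$, and \eqref{eq:tF} gives
\[
 \varphi(k+|J|)\le\sum\varphi(|J_1(F)|+t_F)+\Big(k-\sum t_F\Big)=k<\varphi(m).
\]
So $k+|J|<m$. There are finitely many lists, so $\conv_k\A$ has dimension at most $m-2$. It cannot contain a face of dimension $m-1$, and Lemma~\ref{lem:faces} gives $a_\A(m)>k$. \qed

\subsection{Proof of Proposition~\ref{prop:body}}

\subsubsection{Teams and words}

We define \emph{teams} and \emph{legal words} together. A team is a triple $g=(b_g,S_g,t_g)$, where $b_g$ is a legal word of length $h_g\ge0$ and
\begin{equation}\label{eq:team}
 \emptyset\ne S_g\subseteq\{h_g+2,\dots,n\},\qquad2\le t_g\le n+1,\qquad\varphi(|S_g|+t_g)\le t_g-1 .
\end{equation}
The \emph{letters of $g$} are the pairs $(g,l)$ with $1\le l\le t_g$. There is also a blank letter $\circ$. A word $w=w_1\cdots w_h$ with $0\le h\le n$ is legal if, whenever $w_i$ is a letter of a team $g$,
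\begin{equation}\label{eq:legal}
\begin{gathered}
 i\in S_g,\qquad b_g\text{ is a prefix of }w,\\
 \text{and each of }w_{h_g+2},\dots,w_i\text{ is blank or a letter of }g.
\end{gathered}
\end{equation}
The team $g$ puts no condition on position $h_g+1$. The definition is not circular, since position $i$ only involves words $b_g$ of length at most $i-2$. There are finitely many teams. Taking a prefix or appending a blank preserves legality. The only legal word of length one is $\circ$.

Apply Lemma~\ref{lem:sets} with $\tau=n+1$, $\Gamma=\{(g,i):i\in S_g\}$ and $t_{(g,i)}=t_g$. To the letters at position $i$ we attach the sets $C_i(\circ)=T$ and $C_i(g,l)=C_{(g,i),l}$. Put
\[
 X=\bigcup_{w\text{ legal of length }n}\ \prod_{i=1}^nC_i(w_i).
\]

\begin{lemma}\label{lem:null}
The compact set $\conv_{\varphi(n)}X$ has Lebesgue measure zero.
\end{lemma}
\begin{proof}
Let $k=\varphi(n)$, and fix legal words $w^1,\dots,w^k$ of length $n$. It suffices to treat the convex combinations of $k$ points, one from each of the corresponding products. Say that a team \emph{fills} position $i$ if all its letters occur among $w^1_i,\dots,w^k_i$. Let $\nu$ be the number of positions filled by some team. We claim that
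\begin{equation}\label{eq:count}
 k-1+\nu<n .
\end{equation}

Go through the teams in order of nonincreasing $h_g$. \emph{Select} $g$ if it fills a position $i_g$ which differs from $h_{g'}+1$ for all previously selected $g'$. In that case, fix a set $W_g\subseteq\{1,\dots,k\}$ of $t_g$ indices whose words carry the $t_g$ letters of $g$ at position $i_g$. Every filled position lies in $S_g\cup\{h_g+1\}$ for some selected $g$. With sums over the selected teams, this gives
\begin{equation}\label{eq:nu}
 \nu\le\sum(|S_g|+1).
\end{equation}

Next we show that
\begin{equation}\label{eq:forest}
 \sum(t_g-1)\le k-1 .
\end{equation}
Start from the partition of $\{1,\dots,k\}$ into singletons. Each time a team $g$ is selected, merge the classes that meet $W_g$. It is enough to check that the elements of $W_g$ lie in distinct classes just before this merger.

Let $i=i_g$, and consider the disjoint sets $V_l=\{\alpha:w^\alpha_i=(g,l)\}$. Suppose that $\alpha\in V_l\cap W_{g'}$ for a previously selected $g'$, and put $i'=i_{g'}$. The word $w^\alpha$ has a letter of $g$ at $i$ and a letter of $g'$ at $i'$. Since $i'\ge h_{g'}+2\ge h_g+2$, rule \eqref{eq:legal} for $g$ forces $i'>i$. The same rule for $g'$ then forces $i\le h_{g'}+1$. Equality was excluded in the selection, so $i\le h_{g'}$. All the words indexed by $W_{g'}$ begin with $b_{g'}$, so they agree at position $i$. Therefore $W_{g'}\subseteq V_l$. Each $V_l$ is thus a union of current classes, and \eqref{eq:forest} follows.

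Let $e=k-1-\sum(t_g-1)\ge0$. By \eqref{eq:nu}, we have $k-1+\nu\le e+\sum(|S_g|+t_g)$. Admissibility and \eqref{eq:team} give
\[
 \varphi(k-1+\nu)\le e+\sum(t_g-1)=k-1<\varphi(n),
\]
which proves \eqref{eq:count}.

For each $(g,i)\in\Gamma$ with $i$ unfilled, let $\omega(g,i)$ be the index of a letter of $g$ missing at $i$. Define $\omega$ arbitrarily elsewhere. The unfilled coordinates of the $k$ points all lie in $Z_\omega$. The projection of their convex combinations on these $n-\nu$ coordinates therefore has Hausdorff dimension at most $k-1<n-\nu$. So the combinations form a null set.
\end{proof}

By Lemma~\ref{lem:null}, we can fix $p_0\in(\frac14,\frac34)^n$ and $0<\varepsilon\le\frac14$ such that, in the norm $\|\cdot\|_\infty$,
\begin{equation}\label{eq:p0}
 \operatorname{dist}\big(p_0,\conv_{\varphi(n)}X\big)>2\varepsilon .
\end{equation}
The extreme points of $K$ will lie within $\varepsilon$ of $X$.

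\subsubsection{Passing to finitely many intervals}

For $2\le i\le n$, consider the sets $T$ and $C_{(g,i)}$, where $g$ runs over the teams with $i\in S_g$. Choose a finite family $\I_i$ of disjoint closed subintervals of $[0,1]$, of lengths in $(0,\varepsilon]$, whose interiors relative to $[0,1]$ cover these sets. The two intervals containing $0$ and $1$ are the \emph{end intervals}. We require that every other interval meet exactly one of the sets. This is possible by Lemma~\ref{lem:sets}(i). Indeed, choose the end intervals first, with their inner endpoints outside all the sets. What remains of the sets is a finite family of disjoint, compact, nowhere dense sets.

Give each $I\in\I_i$ a letter $\sigma(I)$. It is blank if $I$ meets $T$, as the end intervals do. Otherwise it is any $(g,l)$ such that $I$ meets $C_i(g,l)$. In both cases
\begin{equation}\label{eq:near}
 \text{every point of $I$ is within $\varepsilon$ of }C_i(\sigma(I)).
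\end{equation}
Let $s_I$ be $0$ or $1$ for the corresponding end interval, and the midpoint of $I$ otherwise. Write $I^c=s_I+c(I-s_I)$ for $0<c\le1$.

Fix $0<\eta<\frac14$ such that $[0,\eta]$ and $[1-\eta,1]$ lie in the relative interiors of the end intervals, for all $i$. Put
\[
 D_i=[0,\eta]\cup[1-\eta,1]\cup T\cup\bigcup_{g:\,i\in S_g}C_{(g,i)} .
\]
By compactness, we can fix $0<\delta<\eta/2$ such that
\begin{equation}\label{eq:delta}
 D_i\cap I\subseteq I^{1-\delta}\qquad\text{for all $i$ and all }I\in\I_i .
\end{equation}

Let $Q_h=[0,1]^{\{h+1,\dots,n\}}$, so that $Q_n$ is a point. For a legal word $w$ of length $h\ge1$, let $Y_w\subseteq Q_h$ be the union of the boxes $I_{h+1}\times\dots\times I_n$, with $I_i\in\I_i$, for which $w\,\sigma(I_{h+1})\cdots\sigma(I_n)$ is legal. Put $Y_w^0=Y_w\cap\prod_{i>h}D_i$.

A coordinate $i$ of $z\in Q_h$ is \emph{active} if $\rho(z_i)>\eta$. Let $N(z)$ be the box of those $x\in Q_h$ with $x_i\in[\frac\eta2,1-\frac\eta2]$ for active $i$, and $x_i=z_i$ for the other $i$. Its dimension is the number of active coordinates, and $z$ lies in its relative interior.

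\begin{lemma}\label{lem:common}
Let $w$ be a legal word of length $h$, with $0\le h<n$. Let $z\in Q_{h+1}$ have $j$ active coordinates, and put $t=\varphi(j+1)+1$. Then $z$ is a convex combination of points $x^1,\dots,x^t\in N(z)$ which belong to $Y^0_{w\sigma}$ for every letter $\sigma$ such that $w\sigma$ is legal.
\end{lemma}
\begin{proof}
We have $2\le t\le n+1$. Let $J_0$ consist of $\min(j,t-1)$ active coordinates, and let $S$ consist of the other active ones. If $S\ne\emptyset$, then $|S|+t=j+1$, so $g=(w,S,t)$ is a team. Apply Lemma~\ref{lem:sets}(ii) with $J_1=S$ and $\gamma_i=(g,i)$, and put $x^l_i=z_i$ for inactive $i$. Then $x^l\in N(z)$ and $x^l_i\in D_i$. For $i\notin S$, the interval containing $x_i^l$ is blank. For $i\in S$, it is blank or carries a letter of $g$. By \eqref{eq:legal}, these letters can legally follow any legal $w\sigma$.
\end{proof}

\subsubsection{Putting the points in convex position}

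\begin{lemma}\label{lem:epi}
For each legal word $w$ of length $h\ge1$, there is a convex function $f_w:Q_h\to[1-\delta,1]$, with closed epigraph $E_w$, such that:
\begin{enumerate}
\item[(a)] the set $X_w=\{x:(x,f_w(x))\in\ext E_w\}$ satisfies $Y_w^0\subseteq X_w\subseteq Y_w$;
\item[(b)] if $f_w(z)\le r\le\max_{N(z)}f_w$, then $(z,r)$ is a convex combination of at most $\varphi(d)+3$ extreme points of $E_w$, where $d=\dim F_{E_w}(z,r)$.
\end{enumerate}
\end{lemma}

The maximum in (b) is attained at a vertex of $N(z)$.

\begin{proof}
We use backward induction on $h$. For $h=n$, take $f_w=1$. Let $h<n$, and let $\I$ be the set of $I\in\I_{h+1}$ for which $w\sigma(I)$ is legal. It contains both end intervals. We abbreviate $f_{w\sigma(I)},E_{w\sigma(I)},X_{w\sigma(I)}$ to $f_I,E_I,X_I$. Properties (a) and (b) are invariant under increasing affine changes of $f_w$. It is therefore enough to construct a \emph{bounded} function $f$ with the other properties.

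\medskip\noindent\emph{Step 1: a polygon with rounded corners.}
Let $P\subset[0,1]\times\R$ be the epigraph of the piecewise affine interpolant of $s^2-s$ at the nodes $s_I$, $I\in\I$. Its vertices are the points $A_I=(s_I,s_I^2-s_I)$. Choose vectors $u_I,v_I$ along the two edges leaving $A_I$. Along a vertical edge, take $(0,1)$. Along any other edge, go until the first coordinate reaches the endpoint of $I$. The triangles $\Delta_I=\conv\{A_I,A_I+u_I,A_I+v_I\}$ are disjoint and lie in $P$. This remains true after a slight dilation of each about $A_I$.

On the cone $A_I+\R_+u_I+\R_+v_I$, which contains $P$, define
\[
 G_I(A_I+\alpha u_I+\beta v_I)=(\sqrt\alpha+\sqrt\beta)^2=\alpha+\beta+2\sqrt{\alpha\beta}.
\]
This function is continuous, concave, positively homogeneous about $A_I$, and nondecreasing in the vertical direction. It exceeds $1$ outside $\Delta_I$, and $\sqrt{G_I}$ is strictly concave. For $0<c\le1$, the arc $\{G_I=c\}$ lies in $\Delta_I$, and its projection on the first axis is $I^c$.

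We write a point $((s,x),r)$ of $Q_h\times\R$ as $(\xi,x)$, with $\xi=(s,r)$ and $x\in Q_{h+1}$. Put
\[
 \mathcal E=\{(\xi,x)\in P\times Q_{h+1}:\ G_I(\xi)\ge f_I(x)\text{ for all }I\in\I\}.
\]
This set is closed, convex, and stable under increasing $r$. Over $s$, a triangle $\Delta_I$ has height at most $1-s$, $s$ or $0$, according as $I$ contains $0$, contains $1$, or contains neither. Hence $G_I(s,1)\ge1$ for all $s$ and $I$, and $\mathcal E$ is the epigraph of a convex function $f:Q_h\to[-\frac14,1]$. Since $\delta<\eta/2$, the same bounds give
\begin{equation}\label{eq:low}
 f(s,x)\le1-\delta\qquad\text{if }\tfrac\eta2\le s\le1-\tfrac\eta2 .
\end{equation}

If $\xi\in P$ and $c=G_I(\xi)\in(0,1]$, consider the injective affine map
\[
 L_\xi(x,c')=\Big(A_I+\frac{c'}c(\xi-A_I),\ x\Big).
\]
The planar component of its value satisfies $G_I=c'$. So $L_\xi$ maps $E_I\cap\{c'\le1+\theta\}$ into $\mathcal E$, for some $\theta>0$.

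\medskip\noindent\emph{Step 2: extreme points.}
We claim that $(\xi,x)\in\mathcal E$ is extreme if and only if
\begin{equation}\label{eq:ext}
 G_I(\xi)=f_I(x)\quad\text{and}\quad x\in X_I\qquad\text{for some }I\in\I .
\end{equation}
The point $\xi$ is not a vertex of $P$, since $G_I(A_I)=0$. If all the inequalities $G_I(\xi)\ge f_I(x)$ are strict, $\xi$ can thus be moved both ways along a segment of $P$. If the one indexed by $I$ is an equality and $x\notin X_I$, apply $L_\xi$ to a short segment of $E_I$ centered at $(x,f_I(x))$. In both cases $(\xi,x)$ is not extreme.

Conversely, let \eqref{eq:ext} hold, and let $(\xi,x)$ be the midpoint of $(\xi^\pm,x^\pm)\in\mathcal E$. Then
\[
 G_I(\xi)\ge\frac{G_I(\xi^+)+G_I(\xi^-)}2\ge\frac{f_I(x^+)+f_I(x^-)}2\ge f_I(x),
\]
with equality throughout. So $(x,f_I(x))$ is the midpoint of $(x^\pm,G_I(\xi^\pm))\in E_I$. Hence $x^\pm=x$ and $G_I(\xi^\pm)=G_I(\xi)$. Strict concavity of $\sqrt{G_I}$ gives $\xi^\pm=\xi$, which proves the claim. It follows that
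\[
 X_w=\bigcup_{I\in\I}\big\{(s,x):x\in X_I,\ s\in I^{f_I(x)}\big\}.
\]
Together with \eqref{eq:delta} and the induction hypothesis, this yields (a).

\medskip\noindent\emph{Step 3: points near a corner.}
Let $z=(s,z')$ and $r$ be as in (b). Put $\xi=(s,r)$ and $M_I=\max_{N(z')}f_I$. Suppose that $c=G_I(\xi)\le M_I$ for some $I$. Then $f_I(z')\le c\le M_I$. By induction, $(z',c)$ is a convex combination of at most $\varphi(d')+3$ extreme points of $E_I$, where $d'=\dim F_{E_I}(z',c)$. By \eqref{eq:ext}, $L_\xi$ sends these to extreme points of $\mathcal E$. It sends $(z',c)$ to $(\xi,z')$, and a neighborhood of $(z',c)$ in $E_I$ into $\mathcal E$. So $d\ge d'$, and (b) holds.

This case always occurs if the coordinate $s$ is inactive. Indeed, we then have $r\le f(s,x)$ for some $x\in N(z')$. By \eqref{eq:delta}, $s\in I^{f_I(x)}$ for an end interval $I$. The arc $\{G_I=f_I(x)\}$ thus contains a point $(s,r_1)$, and $r\le f(s,x)\le r_1$. Hence $G_I(\xi)\le f_I(x)\le M_I$.

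\medskip\noindent\emph{Step 4: the other points.}
Suppose now that $G_I(\xi)>M_I$ for all $I$. Then $s$ is active, and $r\le1-\delta$ by \eqref{eq:low}. Let $j$ be the number of active coordinates of $z'$. The strict inequalities persist on a short segment of $P$ centered at $\xi$. The product of that segment with $N(z')$ lies in $\mathcal E$, so $d\ge j+1$.

Write $z'=\sum_{l=1}^t\lambda_lx^l$ as in Lemma~\ref{lem:common}, with $t=\varphi(j+1)+1$. By the induction hypothesis, $x^l\in X_I$ for every $I\in\I$. Let $\Sigma_l=\bigcup_I\{G_I=f_I(x^l)\}$. By \eqref{eq:ext}, all points of $\Sigma_l\times\{x^l\}$ are extreme in $\mathcal E$.

We check that $\xi\in\conv\Sigma_l$. The planar set $\{\zeta:(\zeta,x^l)\in\mathcal E\}$ contains $\xi$. It is closed and convex, its recession cone is $\R_+(0,1)$, and its extreme points lie in $\Sigma_l$, as in Step~2. Hence $\conv\Sigma_l$ contains a point $(s,r_0)$ with $r_0\le r$. It also contains a point $(s,r_1)$ with $r_1\ge1-\delta\ge r$, because the two end arcs meet the vertical edges at heights at least $1-\delta$. So it contains $\xi$.

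Let $(e_l)$ be the canonical basis of $\R^t$. We have shown that $(\lambda,\xi)\in\R^{t+2}$ is a nonnegative combination of vectors $(e_l,\zeta)$ with $\zeta\in\Sigma_l$. By Carath\'eodory's theorem for cones, $t+2$ of these vectors suffice. (This is the usual proof of the Shapley--Folkman lemma \cite{Starr}.) The same coefficients express $(\xi,z')$ as a convex combination of the corresponding points $(\zeta,x^l)$. Their number is at most $t+2=\varphi(j+1)+3\le\varphi(d)+3$.
\end{proof}

\subsubsection{The body}

With $f=f_\circ$, define
\[
 K=\{(s,x)\in[0,1]\times Q_1:\ \varepsilon f(x)\le s\le1-\varepsilon f(x)\}.
\]
This compact convex set contains $[\frac14,\frac34]^n$. In the region $s<\frac34$, it coincides with the image of $E_\circ$ under $(x,r)\mapsto(\varepsilon r,x)$, and it is symmetric under $s\mapsto1-s$. Its extreme points are therefore $(\varepsilon f(x),x)$ and $(1-\varepsilon f(x),x)$, with $x\in X_\circ$. By Lemma~\ref{lem:epi}(a) and \eqref{eq:near}, they lie within $\varepsilon$ of $X$. By \eqref{eq:p0}, a neighborhood of $p_0$ lies in $K$ and misses $\conv_{\varphi(n)}(\ext K)$.

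It remains to prove the upper bound. Let $(s,z)\in K$ have a face of dimension $d$, and put $M=\max_{N(z)}f$. If $\rho(s)\le\varepsilon M$, apply Lemma~\ref{lem:epi}(b). Otherwise $(s,z)$ lies in the relative interior of $[\varepsilon M,1-\varepsilon M]\times N(z)\subseteq K$. So $d\ge j+1$, where $j$ counts the active coordinates of $z$. Lemma~\ref{lem:common}, for the empty word, gives $z=\sum_{l=1}^t\lambda_lx^l$ with $x^l\in N(z)\cap X_\circ$. Each $(s,x^l)$ lies between the two extreme points over $x^l$. Carath\'eodory's theorem for cones, applied to $(\lambda,s)\in\R^{t+1}$ as in Step~4, gives a representation with $t+1\le\varphi(d)+2$ extreme points. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We graft the bodies of Proposition~\ref{prop:body} onto the Hilbert ball, in the spirit of \cite{RT}, without creating other flat pieces. Let $(e_n)_{n\ge1}$ be the canonical basis of $\ell^2$. For each $n\ge1$, let $K_n\subset\ell^2$ be the image of the body $K\subseteq[0,1]^n$ constructed above under
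\[
 x\mapsto0.9\,e_n+\frac1{10\sqrt n}\sum_{i=1}^nx_ie_{n+i}.
\]

The set $K_n$ is an intersection of closed balls (Mazur's intersection property). Indeed, let $u\notin K_n$ have projection $p$ on $K_n$, and put $c=p-s(u-p)$. For $s$ large and all $x\in K_n$,
\[
 \|x-c\|^2\le(\operatorname{diam}K_n)^2+s^2\|u-p\|^2<\|u-c\|^2 .
\]
By separability, countably many balls suffice, with centers $c_i$ and radii $r_i$. Put
\[
 g_n(u)=\sum_{i\ge1}\frac{2^{-i}}{10(1+\|c_i\|)^2}\,\big(\|u-c_i\|^2-r_i^2\big)_+ .
\]
This function is continuous, convex and nonnegative. It vanishes exactly on $K_n$, and it is at most $0.1$ on the Hilbert unit ball. If $u\notin K_n$, one of the terms is positive at $u$. Consequently,
\begin{equation}\label{eq:strict}
 g_n(u)<\tfrac12\big(g_n(u+v)+g_n(u-v)\big)\qquad\text{for }u\notin K_n,\ v\ne0 .
\end{equation}
Let $\psi_n(u)=\langle u,e_n\rangle+g_n(u)$ and
\[
 B=\{u:\ \|u\|\le1,\ \ \psi_n(u)\le0.9\text{ and }\psi_n(-u)\le0.9\text{ for all }n\}.
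\]
This set is closed, convex and symmetric, and it contains the Hilbert ball of radius $0.8$. It is the unit ball of an equivalent norm $R$.

A point $u\in K_n$ satisfies $\|u\|<1$ and $\psi_n(u)=0.9$, and all the other values $\psi_{n'}(\pm u)$ are at most $0.2$. So $K_n\subseteq B$. On $B$ we have $\langle u,e_n\rangle\le0.9$, with equality exactly on $K_n$. Thus $K_n$ is an exposed face of $B$.

Let $R(u)=1$. If $\|u\|=1$, then $u$ is extreme. Otherwise, as $\langle u,e_n\rangle\to0$, all but finitely many constraints hold on a common neighborhood of $u$. Hence $\psi_n(\pm u)=0.9$ for some $n$ and some sign. By \eqref{eq:strict}, $u$ is extreme unless $\pm u\in K_n$. All the non-extreme unit vectors therefore lie in the faces $\pm K_n$. Lemma~\ref{lem:faces} and Proposition~\ref{prop:body} give $a_R(m)\le\varphi(m-1)+3$.

The lower bound is clear for $m=1$. For $m=n+1\ge2$, take $\Phi u=(\langle u,e_{n+i}\rangle)_{0\le i\le n}$. Let $u\in K_n$. If $v\in B$ and $\Phi v=\Phi u$, then $v\in K_n$, and $v=u$ because $\Phi$ is injective on $K_n$. So for $s>0$, the vector $su$ is the unique solution of \eqref{eq:P} with data $s\Phi u$. Let $u$ range over the image of the open set of Proposition~\ref{prop:body}, and $s$ over $(0,\infty)$. These data fill an open subset of $\R^m$. Since $K_n$ is a face, the atoms with positive weight in \eqref{eq:rep} are extreme points of $K_n$. At least $\varphi(n)+1$ of them are needed. \qed

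\end{document}
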